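# Global Convergence of Layer Imbalance under Noisy Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Ginsburg showed that noisy gradient descent does not increase the layer imbalance of a scalar linear network while the trajectory stays in a band around the minima. We determine the long-time behavior of the discrete iteration, at every depth and without assuming such a band. Under an explicit bound on the learning rate, and outside an explicit null set of initial points, a nonzero imbalance tends to zero if and only if the gradient noise does not vanish at the minima. It then decays almost surely at an exact exponential rate. For Ginsburg's adaptive rule, we also find the expected balancing time from each initial point, up to constant factors. Finally, for hidden layers of any width, we prove that small noise carries gradient descent from any strictly stable minimum to a globally flattest one, exponentially fast. The learning rate is never sent to zero.

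## 1 Introduction

We study how noise moves a deep linear network toward flat minima. Our starting point is the main result of Ginsburg [1]: for scalar layers and a suitable adaptive learning rate, a noisy step taken close to the minima does not increase the *layer imbalance*. That paper does not prove that the trajectory remains close to the minima. Its estimate of the decay rate is conditional on this and on a bound for the weights. Over-parameterized networks are left open.

We prove the following:

1. For scalar layers, we determine exactly when training converges to the balanced state. The result covers every depth, normalized dataset, batch size and initial point. The exponential rate exists almost surely, and we compute it with a relative error that is uniform in the noise level (Theorem 3.3).
2. An explicit function of the initial weights gives the duration of the regularization phase, both as an upper and as a lower bound (Theorem 3.4).
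3. For layers of any width and small noise, the excess sharpness decreases along every noise sequence and vanishes exponentially almost surely. This holds for learning rates up to the stability threshold, at any distance from the flattest minima (Theorem 4.3).

To our knowledge, these are the first global almost sure results of this kind at a fixed learning rate. Section 2 compares them with earlier work.

## 2 Linear networks with noise

Consider the network $y=Wx$, where $W=w_1\cdots w_d$ and $d\ge2$. We train it by

$$
w(t+1)=w(t)-\alpha_t r_t\nabla W(w(t)),\qquad r_t=a_tW_t-b_t. \tag{1}
$$

Here $\alpha=2\lambda$ in the notation of [1]. The pairs $(a_t,b_t)$ are i.i.d. and satisfy

$$
\mathbb Ea=\mathbb Eb=1,\qquad 0\le a\le M,\qquad |b|\le Ra .
$$

Thus $M,R\ge1$. We enlarge $R$ so that $|W_0|\le R$, and put $\sigma^2=\mathbb E(a-b)^2$.

This model includes stochastic gradient descent (SGD) on any dataset normalized by $\frac1N\sum x_n^2=\frac1N\sum x_ny_n=1$. In that case $a$ and $b$ are the batch averages of $x_n^2$ and $x_ny_n$. One can take $M=\max x_n^2$ and $R\ge\max_{x_n\ne0}|y_n/x_n|$. For uniformly chosen batches of $B$ distinct samples,

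$$
\sigma^2=\Big(\frac1B-\frac1N\Big)\frac1{N-1}\sum_n x_n^2(x_n-y_n)^2. \tag{2}
$$

Bounded label noise corresponds to $(a,b)=(1,1+\eta)$. The input noise of [1] corresponds to $((1+\eta)^2,1+\eta)$, after rescaling the weights and the learning rate.

A prime denotes the value after one step, and $\mathbb E_t$ denotes expectation given the past. We write $\rho=\alpha r$ and $q=\mathbb E_tr^2$. Since $r=a(W-1)+(a-b)$ and $\mathbb Ea^2\le M$, we have $|\sqrt q-\sigma|\le\sqrt M|W-1|$. Also $\sqrt q\ge|\mathbb E_tr|=|W-1|$. Hence

$$
\frac{\sigma^2}{4M}\le q\le2\sigma^2+2M(W-1)^2. \tag{3}
$$

If $|W|\le R$, then also $|r|\le2MR$ and $q\le4MR^2$.

### 2.1 Flat minima

Put $u_i=w_i^2$, $S=\sum1/u_i$ and $G=|\nabla W|^2$, so that $G=W^2S$ when $W\ne0$. At a minimum of $\frac12(W-1)^2$, the largest Hessian eigenvalue is $G$. We call it the *sharpness*. Its least value is $d$.

Blanc et al. [2] and Damian et al. [3] showed that label noise acts as a penalty on sharpness. Li, Wang and Arora [4] proved that, as the learning rate tends to zero, the iterates follow a gradient flow of the Hessian trace along the minima. Gatmiry et al. [5] and Stéphanovitch and Stromme [6] proved global convergence of that flow for certain two-layer networks. In these guarantees the learning rate must shrink with the desired accuracy.

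MacDonald et al. [7] and MacDonald and Vidal [8] keep the learning rate fixed. Their theorems concern deterministic descent started near the flat minima.

### 2.2 Layer imbalance

The layer imbalance is $D=\max u_i-\min u_i$. Put

$$
Q_{ij}=\prod_{k\ne i,j}w_k,\qquad h_{ij}=\rho Q_{ij}.
$$

Equation (1) gives the following identities, the second of which is the basis of [1]:

$$
w_i'\pm w_j'=(w_i\pm w_j)(1\mp h_{ij}),\qquad u_i'-u_j'=(u_i-u_j)(1-h_{ij}^2). \tag{4}
$$

Ziyin, Li and Ueda [9] derived balancing and stationary laws for a diffusion model of SGD. Ghosh et al. [10] studied deterministic balancing beyond the stability threshold. The closest stochastic result at a fixed step is due to Hofmann [11], who shows that label noise makes the balanced state transversely attracting below the threshold. A global theorem must also exclude divergence and collapse to a saddle.

Gradient flow preserves the differences $u_i-u_j$ [12]. Following Kreisler et al. [13], define the *gradient flow sharpness*

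$$
S^*(w)=\sum_i\frac1{u_i+s},\qquad\text{where } s>-\min u_i \text{ and } \prod_i(u_i+s)=1.
$$

We always have $S^*\ge d$. Kreisler et al. proved that deterministic descent decreases $S^*$ in scalar networks, on an invariant set of weights. We need one ingredient of their argument, for which we give a short proof.

**Lemma 2.1.** *For $u_1\le\dots\le u_d$, the quantity $S^*$ is a nondecreasing function of each gap $u_{k+1}-u_k$.*

*Proof.* Shift the $u_i$ so that their product is one, and let $p_i=1/(Su_i)$. Increase the $k$-th gap at unit speed, keeping the product and the other gaps fixed. Then $\dot u_i=\mathbf 1_{i>k}-\sum_{j>k}p_j$, so $\dot S=-S\operatorname{Cov}_p(\mathbf 1_{i>k},1/u_i)$. The two sequences are oppositely ordered, so their covariance is nonpositive. ∎

## 3 Implicit regularization for scalar layers

In this section we fix $\gamma>0$ with

$$
\kappa:=\gamma MR^2\le\tfrac1{200}
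$$

and consider two learning rates:

- **(C)** the constant rate $\alpha_t=\alpha=\gamma/S^*(w(0))$, with any initial point;
- **(A)** the adaptive rate $\alpha_t=\gamma/S(w(t))$, of the form used in [1], with $W_0>0$.

The range allowed in (C) is within a data-dependent factor of the stability threshold $2/S^*(w(0))$. This factor does not depend on depth.

Permuting layers and changing two signs both commute with (1). We may therefore assume that initially

$$
|w_1|\le w_2\le\dots\le w_d. \tag{5}
$$

We write $m=(w_1+w_2)/2$ and $\bar W=\max(1,|W|)$.

### 3.1 SGD: stability analysis

**Lemma 3.1.** *For every noise sequence, (5) and $|W|\le R$ hold at all times. Moreover, $\alpha_t|Q_{ij}|\le\gamma\bar W/2$ and $|h_{ij}|\le\kappa$. All gaps, $D$ and $S^*$ are nonincreasing, and $u_d\le R^{2/d}+D_0$. Under (A), $W$ stays positive.*

*Proof.* If $w_2=0$, the point is fixed and the bound on $Q_{ij}$ follows as below. Otherwise we argue by induction. Put $H=\sum_{i\ge2}|W|/u_i$. We claim that

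$$
\alpha_t G\le\gamma\bar W^2,\qquad \alpha_t|Q_{ij}|\le\gamma\bar W/2,\qquad \alpha_t H\le\gamma\bar W. \tag{6}
$$

We have $G=W^2S$, $|Q_{ij}|\le|W|S/2$ and $H\le|W|S$. This proves (6) under (A). It also proves (6) under (C) when $|W|\ge1$, because then $S\le S^*\le S^*(w(0))$.

If $|W|<1$, add the same amount to every $u_i$ until $|W|=1$. This preserves $S^*$ and cannot decrease $G$ or $|Q_{ij}|$. It cannot decrease $H$ either, since $|W|/u_i=\sqrt{u_1/u_i}\,Q_{1i}$. So (6) holds in all cases.

It follows that $|h_{ij}|\le\kappa$ and $|\rho|H\le2\kappa$. Thus $w_i'=w_i(1-\rho W/u_i)>0$ for $i\ge2$. Under (A) this also holds for $i=1$, because $|\rho|WS\le2\kappa$. By (4) and Lemma 2.1, the order (5) persists, and neither the gaps nor $S^*$ increase.

It remains to bound $W'$. For $W\ne0$, expand $W'=W\prod_i(1-\rho W/u_i)$. The $k$-th elementary symmetric function of the numbers $1/u_i$ is at most $S(\sum_{i\ge2}1/u_i)^{k-1}/(k-1)!$. Therefore

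$$
W'=W-\chi\rho G,\qquad |\chi-1|\le e^{2\kappa}-1.
$$

For $w_1=0$ this holds with $\chi=1$. If $a=0$, nothing moves. If $a>0$, then $\rho=\alpha_t a(W-b/a)$ and $0\le\chi\alpha_t aG\le1$. So $W'$ lies between $W$ and $b/a$, and $|W'|\le R$. Finally, $u_d=u_1+D\le R^{2/d}+D_0$. ∎

The next lemma keeps the trajectory away from the saddles.

**Lemma 3.2.** *Suppose that $V'=V\prod_i(1-\beta_ir)^{-1}$, where $V>0$ and $\beta_i\ge0$ are determined by the current weights and $\beta:=\sum\beta_i\le2\gamma\bar W$. If $W\le\frac12$ and $1\le p\le4$, then*

$$
\mathbb E_t(V')^p\le(1-\beta/4)V^p.
$$

*Proof.* Put $x=\beta r$, so $|x|\le4\kappa$. Then $(V'/V)^p\le e^{p(x+x^2)}\le1+p(x+6x^2)$. The conditional mean of the last expression is $1+p\beta(W-1+6\beta q)$. We have $6\beta q\le48\kappa\bar W\le\bar W/4$, and $W-1+\bar W/4\le-\frac14$ when $W\le\frac12$. ∎

### 3.2 SGD: the exact rate of balancing

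Call the initial point *exceptional* if $m_0=0$. Equivalently, $W_0\le0$ and the two smallest layers have equal magnitude. These points form a null set. Put $\bar\alpha=\alpha$ under (C) and $\bar\alpha=\gamma/d$ under (A). Let $\bar\gamma=d\bar\alpha$, so that $\bar\gamma\le\gamma$.

**Theorem 3.3.** *Consider (1) with rate (C) or (A).*

1. *From an exceptional point, $W_t\le0$ for all $t$, so the minima are never approached.*
2. *From any other point, if $\sigma=0$, every nonzero difference $u_i-u_j$ has a nonzero limit almost surely.*
3. *From any other point, if $\sigma>0$, then almost surely*

$$
\lim_{t\to\infty}\frac1t\log|u_i(t)-u_j(t)|=-\Lambda\qquad\text{whenever }u_i(0)\ne u_j(0).
$$

*The number $\Lambda>0$ depends only on the rule, on $d$ and $\bar\alpha$, and on the law of $(a,b)$. It satisfies*

$$
\Lambda=\bar\alpha^2\sigma^2\big(1+O(\bar\gamma)\big), \tag{7}
$$

*with an implied constant that depends only on $M$ and $R$. In case 3, the time average of $(W_t-1)^2$ also converges almost surely, to a limit of at most $9\bar\gamma R^2\sigma^2$.*

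*Proof.* By (4), $m'=m(1-h_{12})$. So $m=0$ is preserved, which proves part 1. Otherwise $m$ stays positive. On $\{W\ge\frac12\}$ it is bounded away from zero, because $m^2\ge w_1w_2=W/Q_{12}$ and the weights are bounded.

Suppose $\sigma=0$. Then $a=b$, and $W'$ lies between $W$ and $1$, so $h_{12}$ never changes sign. If $W_0\le1$, then $m$ is nondecreasing and bounded above. If $W_0>1$, it is nonincreasing and bounded away from zero. In both cases $\sum_t|h_{12}|<\infty$. Since $|h_{ij}|\le|h_{12}|\le\kappa$, part 2 follows from (4).

Now let $\sigma>0$. We prove part 3 in four steps, using standard drift and coupling methods for Markov chains [14, 15].

**STEP 1: $D\to0$.** On the event $\lim D_t>0$, equation (4) gives $\sum_t h_{1d}^2<\infty$. The terms are bounded, so the conditional Borel–Cantelli lemma gives $\sum_t\mathbb E_th_{1d}^2<\infty$ almost surely on this event. By (3), $\alpha_tQ_{1d}\to0$.

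Under (C) this is impossible for $d=2$. For $d\ge3$ it forces $w_2\to0$, so $W\to0$ and $V:=1/m\to\infty$. Under (A), $\alpha_tQ_{1d}\ge\gamma w_1^d/d$, so $W\to0$ and $V:=1/W\to\infty$.

Lemma 3.2 applies to these two choices of $V$, with $\beta=\alpha Q_{12}$ and $\beta=\gamma W$ respectively. Start $V$ at any fixed time and stop it when $W>\frac12$. The result is a nonnegative supermartingale, which almost surely does not tend to infinity. A union over the starting times shows that the event has probability zero.

**STEP 2: little time is spent near the saddles.** Under (A), take $U=1/W$ and $\beta=\gamma W$.

Under (C), restart the process at the first time when $D\le1/d$. Take $U=m^{-d}$, with $d$ equal factors in Lemma 3.2 and $\beta=d\alpha Q_{12}$. The lemma applies because

$$
Q_{12}\le(\bar W^{2/d}+1/d)^{d/2}\le2\bar W.
$$

In both cases $\beta U\ge c>0$, since $\beta U=\gamma$ under (A) and $\beta U\ge d\alpha m^{-2}$ under (C). Also, $U$ is bounded on $\{W\ge\frac12\}$ and $U'/U$ is bounded. Hence, for some constant $C$ and at all times,

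$$
\mathbb E_t(U')^p\le U^p-\tfrac14\beta U^p+C,\qquad p=2,4. \tag{8}
$$

The case $p=4$ gives $\sum_{t<T}\mathbb E[\beta_tU_t^4]=O(T)$. We have $|(U')^2-U^2|\le C\beta U^2$, and $\beta$ is bounded. So the martingale differences $\zeta_t=U_{t+1}^2-\mathbb E_tU_{t+1}^2$ satisfy $\sum_{t<T}\mathbb E\zeta_t^2=O(T)$. The martingale strong law gives $\sum_{t<T}\zeta_t=o(T)$ almost surely. Summing (8) with $p=2$, we obtain

$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}U_t<\infty\quad\text{almost surely.} \tag{9}
$$

**STEP 3: the rate exists.** The empirical measures of $w(t)$ are supported in a compact set. By Step 1 and (9), each limit point is carried by the ray $w_1=\dots=w_d>0$, with $W\le R$. On this ray $U=1/W$, so $1/W$ is integrable under each limit point.

The update is continuous near the ray. The martingale strong law, applied to a countable dense family of continuous test functions, therefore shows that almost surely every limit point is an invariant probability measure.

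We show that there is only one such measure. On the ray all $h_{ij}$ equal

$$
h=\bar\alpha W^\nu r,\qquad\text{and}\qquad W'=W(1-h)^d,
$$

where $\nu=1-2/d$ under (C) and $\nu=1$ under (A). Put $n=1+d\nu$ and use the coordinate $\xi=\int_1^Ws^{-1-\nu}\,ds$. Differentiating with $(a,b)$ fixed gives

$$
\frac{\partial\xi'}{\partial\xi}=\frac{1-nh-\bar\gamma aW^{1+\nu}}{(1-h)^n}.
$$

Here $n|h|\le\frac32\bar\gamma R|r|\le3\kappa$ and $\bar\gamma aW^{1+\nu}\le\kappa$. Bernoulli's inequality gives $1-nh\le(1-h)^n$, and also $(1-h)^n\le2$. Thus

$$
0<\frac{\partial\xi'}{\partial\xi}\le1-\tfrac12\bar\gamma aW^{1+\nu}.
$$

Run two stationary copies with the same noise. Their distance in $\xi$ never increases. By recurrence, the first copy has $\limsup W_t>0$. Since $\mathbb P(a\ge1)>0$, there are almost surely infinitely many times at which $a\ge1$ and this copy exceeds a fixed positive level.

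At those times the whole interval between the copies is bounded away from $W=0$, because $\xi\to-\infty$ as $W\to0$. So the distance contracts infinitely often by a fixed factor and tends to zero. The two stationary laws are therefore equal. Call this law $\pi$.

The empirical measures thus converge to $\pi$. Take logarithms in (4) and apply the strong law to the bounded martingale differences of $\log(1-h_{ij}^2)$. This gives the stated limit, with

$$
\Lambda=-\mathbb E_\pi\log(1-h^2).
$$

It is positive by (3).

**STEP 4: the value of the rate.** On the ray, $\xi'-\xi=-dW^{-\nu}\int_0^h(1-s)^{-n}\,ds$. In the range of integration, $|(1-s)^{-n}-1|\le2n|s|$. Hence

$$
|\xi'-\xi+\bar\gamma r|\le2\bar\gamma^2Rr^2. \tag{10}
$$

Define $\phi(\xi)\ge0$ by $\phi(0)=0$ and $d\phi/d\xi=W-1$. Its first derivative is at most $R$ in absolute value, and its second derivative is $W^{1+\nu}\le R^2$. Taylor's formula and (10) give

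$$
\mathbb E_t\phi(\xi')-\phi(\xi)\le-\bar\gamma(W-1)^2+3\bar\gamma^2R^2q. \tag{11}
$$

Both $\xi$ and $\phi$ are $\pi$-integrable, because $1/W$ is. Put $\bar q=\mathbb E_\pi q$. Averaging (10) and (11) yields

$$
|\mathbb E_\pi(W-1)|\le2\bar\gamma R\bar q,\qquad \mathbb E_\pi(W-1)^2\le3\bar\gamma R^2\bar q.
$$

By (3), $\bar q\le2\sigma^2+6\kappa\bar q$, so $\bar q\le3\sigma^2$. This proves the bound on the average loss.

The function $q$ is quadratic in $W$ and equals $\sigma^2$ at $W=1$. So on $(0,R]$,

$$
W^{2\nu}q=\sigma^2+\ell\,(W-1)+O((W-1)^2),
$$

where the number $\ell$ and the implied constant are bounded in terms of $M$ and $R$. Therefore $\mathbb E_\pi h^2=\bar\alpha^2\sigma^2(1+O(\bar\gamma))$. Since $h=O(\bar\gamma)$, (7) follows. ∎

*Note.* Equations (2) and (7) prove the dependence on $1/B-1/N$ proposed in [1]. The leading term is the one suggested by the small-step limit [4]. Part 2 shows that a qualification is needed: on data that can be fitted exactly, minibatch noise does not remove the imbalance at these learning rates. Related noise-free statements appear in [7, 8, 16].

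### 3.3 SGD: duration of the regularization phase

The rate $\Lambda$ does not measure the time spent far from balance. For this, put $\Delta_j=u_j-u_1$ and define

$$
\Phi(w)=\sum_{k=1}^{d-1}X_k,\qquad X_k=\Delta_{k+1}\,(\Delta_{k+1}\cdots\Delta_d)^{1/k}.
$$

For two layers, $\Phi=D^2$.

**Theorem 3.4.** *Consider rate (A) with $\sigma>0$. Let $0<\varepsilon<\min(1,D_0)$, and let $T$ be the first time at which $D\le\varepsilon$. Put*

$$
J=\Phi(w(0))+\log(D_0/\varepsilon),\qquad \phi_0=1/W_0+\log W_0-1.
$$

*Then*

$$
\frac{J-d-d^2R^2\phi_0}{3d^2R^4\,\gamma^2\sigma^2}\ \le\ \mathbb ET\ \le\ \frac{2}{\gamma W_0}+\frac{2^{12}Md^2\,(J+1)}{\gamma^2\sigma^2}.
$$

*Proof.* Put $p_i=1/(Su_i)$ and $z=\gamma Wr$, so $|z|\le2\kappa$. Then $w_i'=w_i(1-zp_i)$ and $\Delta_j'=\Delta_j(1-z^2p_1p_j)$. We first show that $\Psi=\Phi+\log D$ satisfies

$$
\frac{\min(1,W^2)}{16d^2}\,z^2\le\Psi-\Psi'\le d^2R^2z^2. \tag{12}
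$$

Let $\epsilon_k=z^2p_1p_{k+1}=z^2p_1^2u_1/u_{k+1}$. The exponents in $X_k$ sum to $d/k$, and $p_j$ is nonincreasing in $j$. Hence

$$
\epsilon_kX_k\le X_k-X_k'\le(d/k)\,\epsilon_kX_k.
$$

Since $\prod u_i=W^2$, we have $X_k\le R^2u_{k+1}/u_1$. Also $\log(D/D')\le z^2$. These facts give the upper bound in (12).

For the lower bound, let $L=2dp_1\ge2$, and let $k$ be the number of indices with $u_j\le Lu_1$. If $k=d$, then $\log(D/D')\ge z^2p_1^2/L\ge z^2/(2d^2)$.

If $k<d$, then $\sum_{j>k}u_1/u_j\le d/L=1/(2p_1)$. The sum over all $j$ equals $1/p_1$, so $k\ge1/(2p_1)$. Using $1-x\ge4^{-x}$ on $[0,\frac12]$, we get $\prod_{j>k}(\Delta_j/u_j)^{1/k}\ge\frac14$. Consequently

$$
X_k\ge\frac{u_{k+1}}2\cdot\frac14\cdot\frac{W^{2/k}}{Lu_1},\qquad
\epsilon_kX_k\ge\frac{z^2p_1W^{2/k}}{16d}.
$$

Since $p_1\ge1/d$, this proves (12).

Next, $1+z\le\prod_i(1-zp_i)^{-1}\le(1-z)^{-1}\le1+z+2z^2$. Hence

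$$
0\le\frac1{W'}-\frac1W-\gamma r\le2\gamma^2Wr^2. \tag{13}
$$

**UPPER BOUND.** Let $\tau$ be the minimum of $T$ and a fixed integer. By (13), the conditional drift of $1/W$ is at most $\gamma(2W-1)$. Thus

$$
\mathbb E\sum_{t<\tau}W_t\ge\frac{\mathbb E\tau}2-\frac1{2\gamma W_0}.
$$

For $W>0$ we have $W^2\min(1,W^2)\ge(W-\frac14)/16$. Also $\Psi_\tau\ge\log\varepsilon-1$. Summing (12) and using (3), we find

$$
J+1\ge\frac{\gamma^2\sigma^2}{2^{12}Md^2}\Big(\mathbb E\tau-\frac2{\gamma W_0}\Big).
$$

Now let the fixed integer tend to infinity.

**LOWER BOUND.** Put $\Sigma=\mathbb E\sum_{t<T}q_t$, which is finite by the upper bound. Since $\Psi_T\le d+\log\varepsilon$, (12) gives $J-d\le d^2R^4\gamma^2\Sigma$.

By (13), inequalities (10) and (11) hold off the ray as well, with $\xi=1-1/W$ and $\phi=1/W+\log W-1$. Summing (11) gives

$$
\mathbb E\sum_{t<T}(W_t-1)^2\le\phi_0/\gamma+3\gamma R^2\Sigma.
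$$

Together with (3), this implies $\Sigma\le3\sigma^2\mathbb ET+3M\phi_0/\gamma$. Substituting and using $3\kappa\le1$ finishes the proof. ∎

*Note.* Fix $d$, $M$ and $R$, and let $W_0\ge\frac12$. Once $J$ exceeds a constant, $\mathbb ET=\Theta(J/(\gamma\sigma)^2)$, uniformly in the initial point, $\varepsilon$, $\gamma$ and $\sigma$. The contraction factor in [1], evaluated at the initial weights, gives at best $(u_d/u_1)^2\log(D_0/\varepsilon)$ in place of $J$. By comparison, $J\le dR^2u_d/u_1+\log(D_0/\varepsilon)$.

## 4 Implicit regularization for wide layers

We keep scalar inputs and outputs, and now allow matrix layers $\theta=(A_1,\dots,A_d)$ of any compatible sizes. Let $W=A_d\cdots A_1$ and $G=|\nabla W|^2$, with Euclidean and Frobenius norms throughout. The update is still (1), but (4) is no longer available.

Let $\mathcal M=\{W=1\}$, and let $\varphi_s$ be the flow of $\nabla W/G$, which increases $W$ at unit speed. Euler's identity $\theta\cdot\nabla W=d\cdot W$ bounds this field by $|\theta|/(d\cdot W)$ on $\{W>0\}$. So the flow exists as long as $W$ stays positive. The map

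$$
\Gamma(\theta)=\varphi_{1-W(\theta)}(\theta)
$$

is therefore smooth on $\{W>0\}$. It sends $\theta$ to the limit of the gradient flow of the loss. The definition $S^*=G\circ\Gamma$ extends the scalar one.

### 4.1 Sharpness along the minima

Part 1 of the next lemma is a special case of known descriptions of flattest minima [17, 8]. MacDonald and Vidal [8] also prove nondegeneracy of the sharpness near these minima. We need the inequality in part 2, which holds on all of $\mathcal M$. We write $\nabla_{\mathcal M}$ for the gradient along $\mathcal M$.

**Lemma 4.1.** *On $\mathcal M$ put $\mathcal E=G-d$ and $F=\{\mathcal E=0\}$. Let $K=2d^{3/2}$.*

1. *We have $\mathcal E\ge0$. For $p\in F$, the curve $s\mapsto\varphi_s(p)$ is a straight ray.*
2. *For all $p\in\mathcal M$, $\sqrt{\mathcal E(p)}\le K|p|\,|\nabla_{\mathcal M}G(p)|$.*
3. *On each compact subset of $\mathcal M$, $\operatorname{dist}(p,F)\le C|\nabla_{\mathcal M}G(p)|$ for some $C$.*

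*Proof.* Put $f_i=A_i\cdots A_1$ and $g_i=(A_d\cdots A_{i+1})^\top$, with $f_0=g_d=1$. Then $\nabla_{A_i}W=g_if_{i-1}^\top$, so $G=\sum s_i$ with $s_i=|g_i|^2|f_{i-1}|^2$. Let $\vartheta_i$ be the angle between $f_i$ and $g_i$. On $\mathcal M$ we have $g_i^\top f_i=1$, so

$$
\prod_{i=1}^ds_i=\prod_{i=1}^{d-1}\cos^{-2}\vartheta_i\ge1. \tag{14}
$$

Hence $G\ge d$. Equality forces all $s_i=1$ and all $\vartheta_i=0$, which means that $f_i=g_i=:e_i$ are unit vectors.

At such a point, consider the ray $A_i(x)=A_i+(x-1)e_ie_{i-1}^\top$, $x>0$. Along it, $f_i=x^ie_i$ and $g_i=x^{d-i}e_i$. So $\nabla_{A_i}W=x^{d-1}e_ie_{i-1}^\top$, and $\nabla W$ is tangent to the ray. This proves part 1.

For part 2, define the symmetric matrices

$$
Y_i=s_{i+1}\frac{f_if_i^\top}{|f_i|^2}-s_i\frac{g_ig_i^\top}{|g_i|^2},\qquad
|Y_i|^2=(s_{i+1}-s_i)^2+2s_is_{i+1}\sin^2\vartheta_i .
$$

Replace $(A_i,A_{i+1})$ by $(e^{\tau Y_i}A_i,\,A_{i+1}e^{-\tau Y_i})$. This curve stays in $\mathcal M$. At $\tau=0$ its speed is at most $|Y_i||p|$, and the derivative of $G$ is $2|Y_i|^2$. Thus $\mu:=\max_i|Y_i|\le\frac12|p||\nabla_{\mathcal M}G|$. It suffices to show that $\mathcal E\le16d^3\mu^2$. Put $\bar s=G/d\ge1$.

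**CASE 1: $d\mu\ge\bar s/4$.** Then $\mathcal E\le d\bar s^2\le16d^3\mu^2$.

**CASE 2: $d\mu<\bar s/4$.** Then $|s_i/\bar s-1|\le d\mu/\bar s<\frac14$, and so $\sin^2\vartheta_i\le\mu^2/\bar s^2\le\frac12$. Equation (14) gives $\sum\log s_i\le2d\mu^2/\bar s^2$. The inequality $\log(1+x)\ge x-x^2$ for $|x|\le\frac14$ gives $\sum\log(s_i/\bar s)\ge-d^3\mu^2/\bar s^2$. Subtracting, we get $d\log\bar s\le2d^3\mu^2/\bar s^2$. Hence $\mathcal E=d(\bar s-1)\le d\bar s\log\bar s\le2d^3\mu^2$.

For part 3 we use Łojasiewicz's length argument. Along the flow $\dot p=-\nabla_{\mathcal M}G$ outside $F$, part 2 gives

$$
-\frac{d}{dt}\sqrt{\mathcal E}\ge\frac{|\dot p|}{2K|p|}.
$$

So $|p|\le P:=|p_0|e^{2K\sqrt{\mathcal E(p_0)}}$, and the trajectory has length at most $2KP\sqrt{\mathcal E(p_0)}$. It converges to a critical point, which lies in $F$ by part 2. Applying part 2 at $p_0$ completes the proof. ∎

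### 4.2 Training with small noise

The leading term in the next proof is the drift found in [4]. The use of invariant rays to control the remainder comes from the local normal forms of [7, 8]. Lemma 4.1 turns that control into a relative error bound on any compact part of $\mathcal M$.

**Lemma 4.2.** *For each compact $\mathcal K\subset\mathcal M$ there is $\delta_1>0$ with the following property. Let $p\in\mathcal K$ and $|s|,|\rho|\le\delta_1$. Put $\theta=\varphi_s(p)$, $p'=\Gamma(\theta-\rho\nabla W(\theta))$ and $g=\nabla_{\mathcal M}G(p)$. Then*

$$
|p'-p|\le\tfrac12\rho^2|g|,\qquad G(p')\le G(p)-\tfrac18\rho^2|g|^2. \tag{15}
$$

*Proof.* The map $\Gamma$ is constant along the flow, so $\partial\Gamma\,\nabla W=0$. Differentiating along $\nabla W$ gives $\partial^2\Gamma[\nabla W,\nabla W]=-\frac12\partial\Gamma\,\nabla G$. On $\mathcal M$, the map $\partial\Gamma$ is the orthogonal projection onto the tangent space. Taylor's formula with integral remainder therefore gives

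$$
p'-p=\rho^2v(p,s,\rho),\qquad v(p,0,0)=-g/4,
$$

where $v$ is smooth.

If $p\in F$, a small step stays on the ray of Lemma 4.1, so $v(p,s,\rho)=0$. Integrating the derivatives of $v$ in $(s,\rho)$, we can write

$$
v(p,s,\rho)-v(p,0,0)=sv_1+\rho v_2,
$$

where $v_1,v_2$ are smooth and vanish for $p\in F$. They are uniformly Lipschitz in $p$ on a compact set containing $\mathcal K$ and its nearest points in $F$. By part 3 of Lemma 4.1, $|v_1|+|v_2|\le C|g|$. Thus

$$
\big|p'-p+\tfrac14\rho^2g\big|\le C\delta_1\rho^2|g|.
$$

The smooth function $S^*$ has gradient $g$ at $p$, so $G(p')\le G(p)+g\cdot(p'-p)+C|p'-p|^2$. Both claims follow for small $\delta_1$. ∎

We allow either a constant learning rate or the rate $\alpha(\theta)=\gamma W^2/G$, which reduces to (A) for scalar layers. The restriction $\kappa\le1/200$ is dropped.

**Theorem 4.3.** *Suppose that noise-free descent from $\theta_0$ converges to a minimum $\theta_*\in\mathcal M$ with $0<\alpha(\theta_*)G(\theta_*)<2$. Then there are $\delta,c>0$ and a time $t_0$ with the following property. For every noise sequence with $|a_t-1|,|b_t-1|\le\delta$, and every $t\ge t_0$, we have $W_t>0$ and*

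$$
0\le S^*(\theta_{t+1})-d\le(1-cr_t^2)\big(S^*(\theta_t)-d\big). \tag{16}
$$

*If this noise is i.i.d. as in Section 2 and $\sigma>0$, then almost surely $\Gamma(\theta_t)$ converges exponentially fast to a minimum of least possible sharpness.*

*Proof.* We construct an invariant neighborhood of $\theta_*$. Whenever (15) holds, part 2 of Lemma 4.1 gives

$$
\sqrt{\mathcal E(p)}-\sqrt{\mathcal E(p')}\ge\frac{\rho^2|g|^2}{16\sqrt{\mathcal E(p)}}\ge\frac{|p'-p|}{8K|p|}. \tag{17}
$$

(If $\mathcal E(p)=0$, then $p'=p$ and the middle term is omitted.) So such a step increases neither $G$ nor

$$
Z(p)=\log|p|+8K\sqrt{\mathcal E(p)}.
$$

Choose $G_1$ slightly larger than $G(\theta_*)$, and put

$$
\mathcal K=\{p\in\mathcal M:\ G(p)\le G_1,\ Z(p)\le Z(\theta_*)+1\}.
$$

This set is compact. Since $G\ge d$, we can choose $G_1$ so that $|1-\alpha G|\le1-2c_1$ on $\mathcal K$, for some $c_1>0$. Take $\delta_1$ from Lemma 4.2.

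Let $\theta=\varphi_s(p)$ with $p\in\mathcal K$, so that $s=W-1$. Uniformly for small $s$ and $\delta$, we have $r=s+O(\delta)$ and $s'=s-\rho G(\theta)+O(\rho^2)$. Hence

$$
|s'|\le(1-2c_1)|s|+C(s^2+\delta).
$$

Choose $\omega<\min(\delta_1,1)$ with $C\omega\le c_1$, and then $\delta\le1$ with $C\delta\le c_1\omega$. Take both small enough that $|s|\le\omega$ implies $|\rho|\le\delta_1$. Then the set

$$
\{\varphi_s(p):\ p\in\mathcal K,\ |s|\le\omega\}
$$

is invariant under every admissible step, and it is a neighborhood of $\theta_*$.

The noise-free trajectory lies in its interior at some time $t_0$. By continuity, after decreasing $\delta$, so does every noisy trajectory. From then on (15) always holds. Part 2 of Lemma 4.1 gives

$$
\mathcal E(p')\le\Big(1-\frac{\rho^2}{8K^2|p|^2}\Big)\mathcal E(p).
$$

On the invariant set, $|p|$ is bounded above and $\alpha$ is bounded below. This proves (16).

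For i.i.d. noise, (3) with $M=2$ gives $\mathbb E_tr^2\ge\sigma^2/8$. Writing $p_t=\Gamma(\theta_t)$, we obtain

$$
\mathbb E\,\mathcal E(p_t)\le G_1e^{-c\sigma^2(t-t_0)/8}.
$$

Markov's inequality and the Borel–Cantelli lemma give almost sure exponential decay. Summing (17) shows that $p_t$ converges to a point $p_\infty\in F$, with $|p_t-p_\infty|\le C\sqrt{\mathcal E(p_t)}$. ∎

*Note.* The hypothesis holds for every $\theta_0$ with $W_0>0$, once the constant learning rate is small enough. Indeed, the iterates then follow gradient flow into any given neighborhood of $\Gamma(\theta_0)$. There $|s'|\le(1-c\alpha)|s|$ and each step has length at most $C\alpha|s|$, so they converge to a nearby minimum.

For wide layers the norms $|A_i|$ need not become equal, because a flattest minimum can contain arbitrary blocks orthogonal to the vectors $e_i$. The gains $|f_i|/|f_{i-1}|$ do become equal, because $\theta_t$ approaches the ray through $p_\infty$.

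## 5 Discussion

We have turned the conditional one-step monotonicity of [1] into global convergence theorems for the discrete algorithm. For scalar layers, the only obstructions to balancing near the minima are an exceptional initial point and noise that vanishes at the minima. Otherwise the final rate is $\Lambda$, and under the adaptive rule the function $\Phi$ measures the transient. For wide layers, the gradient flow sharpness replaces the imbalance. Inequality (16) also applies without noise, so it extends the monotonicity of [13] to arbitrary widths near stable minima.

The results have several limits. The constant $1/200$ is not optimized, and it gives smaller steps than the one-step theorems of [1]. The two bounds in Theorem 3.4 differ by a factor polynomial in the depth. Theorem 4.3 reaches the stability threshold, but its noise bound depends on the initial point and is not explicit. Vector-valued data and nonlinear activations are not covered.
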